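\documentclass[aps,pra,onecolumn,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cone}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\begin{document}

\title{Nearly perfect secret keys that no device-independent protocol can certify}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every number $N\geq2$ of parties we construct states, arbitrarily close to a private bit, whose device-independent conference key rate is exactly zero. The rate stays zero when any number of copies is preprocessed by local operations, classical communication and postselection. Earlier bounds that survive such preprocessing were small but positive. The main step shows that copies of any state with a nonpositive partial transpose can be filtered into the partial transpose of a nearly private state. For $N=2$ we combine this with a recent theorem of Faisal, by which some of these states have no distillable key. The same combination gives channels with private capacity at least $1-\varepsilon$ and no device-independent key. For $N\geq3$ that theorem is not needed, and we obtain genuinely entangled states of which no tensor power, filtered or not, is genuinely nonlocal. For every $N\geq5$ we give an explicit $N$-qubit state whose device-dependent conference key rate is positive and whose device-independent rate is zero in the same strong sense.
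\end{abstract}

\maketitle

\section{Introduction}

Users of a quantum network would like to share secret keys without having to trust their hardware. Device-independent (DI) cryptography makes this possible by deriving security from the observed statistics alone \cite{E91,Pironio09}. In DI conference key agreement (DI-CKA), $N$ users obtain one common key in this way \cite{RMW18,Murta20}. A basic question is which of the states that give key with trusted devices, that is, in device-dependent conference key agreement (DD-CKA), remain useful when the trust is withdrawn.

Upper bounds on DI rates \cite{KWW20,AL21,CFH21,FBL21,KHD22} show that much of the key can be lost. Christandl, Ferrara and Horodecki \cite{CFH21} observed that a bipartite state $\rho$ with positive partial transpose (PPT) can be replaced by its partial transpose $\rho^\Gamma$ without any change in the statistics. This gives
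\begin{equation}\label{eq:cfh}
K_{DI}(\rho)\leq K_{DD}(\rho^\Gamma),
\end{equation}
where $K_{DI}$ and $K_{DD}$ are the DI and the device-dependent key rates. They found states with $K_{DD}$ close to one for which the right-hand side tends to zero as the dimension grows. Horodecki, Winczewski and Das \cite{HWD22} carried this gap over to $N$ parties. They asked whether a gap occurs in low dimensions, possibly on $N$ qubits, and they related DI-CKA to genuine nonlocality.

These results leave open whether the key can be lost \emph{entirely}. The question is interesting only if the parties may process many copies before they measure, because a single copy of a distillable state can have a local model \cite{Barrett02}. Once such processing is allowed, a small positive bound per copy no longer excludes a DI key. The revised Peres conjecture \cite{AL21}, that bound entanglement gives no DI key, would have settled the matter, since some PPT states have device-dependent key \cite{HHHO05,HHHO09}. That conjecture has recently been refuted \cite{DIBE}. To our knowledge it has therefore remained possible that every state with a key also gives a DI key at some positive rate. We show that this is not so.

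Our first main result (Theorem~\ref{thm:gap}) provides, for every $N\geq2$ and $\varepsilon>0$, an open set of $N$-partite states $\rho$ with
\begin{equation}\label{eq:main}
K_{DD}(\rho)\geq1-\varepsilon,\qquad K_{DI}(\tau)=0\quad\text{for every state }\tau\in\cone(\rho).
\end{equation}
Here $\cone(\rho)$ contains everything that can be made from finitely many copies of $\rho$ by local operations and classical communication (LOCC) with nonzero probability. No two parties can certify even one secret bit, however the parties are grouped into laboratories, provided that these two are in different ones. For two parties this holds even if either one of the devices is fully trusted, and it extends to channels (Corollary~\ref{cor:channel}).

The attack is the one behind Eq.~\eqref{eq:cfh}. The difficulty is to make its right-hand side vanish. If a bipartite $\rho$ has key, then $\rho^\Gamma$ is entangled, so no faithful entanglement measure can show that $K_{DD}(\rho^\Gamma)=0$. The entangled PPT states without key found in Ref.~\cite{OpenAI} do not help either, because their family is closed under partial transposition (Remark~\ref{rem:class}). We start instead from a state with nonpositive partial transpose (NPT). We prove that copies of \emph{any} NPT state can be filtered into the partial transpose of a nearly perfect private bit (Theorem~\ref{thm:construction}). The shield of this private bit is built from isotropic operators with an imaginary parameter. Theorem~\ref{thm:gap} then follows from the theorem of Faisal that some NPT states have no distillable key \cite{Faisal}; see also Ref.~\cite{BHPTW}. We quote that theorem and do not reprove it. The next two results do not use it.

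Our second main result (Theorem~\ref{thm:qubits}) concerns the qubit question of Ref.~\cite{HWD22}. For every $N\geq5$ we write down an $N$-qubit state with a positive conference key rate that satisfies the second half of Eq.~\eqref{eq:main}. No such state exists for $N=2$. We leave three and four qubits open.

Our third main result (Theorem~\ref{thm:gme}) gives, for every $N\geq3$, genuinely entangled states that satisfy Eq.~\eqref{eq:main} and never show nonlocality beyond one fixed pair of parties. Genuinely entangled states without genuine nonlocality were known for a single unfiltered copy \cite{ADTA15,BFF16}. Filtering \cite{BFF16} and tensor powers \cite{MCSB26} can each reveal genuine nonlocality that a single copy lacks. For our states no combination of the two does.

Section~\ref{sec:setting} fixes the model and describes the attack. Section~\ref{sec:construction} contains the construction, and Section~\ref{sec:gap} derives the gap for states and channels. Section~\ref{sec:qubits} treats qubits, and Section~\ref{sec:gme} treats genuine nonlocality. Section~\ref{sec:conclusion} lists open problems. The standard tools that we quote are collected in the Appendix.

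\section{Bounds on the device-independent key of preprocessed states}\label{sec:setting}

In this section we define the key rates and the allowed preprocessing. We then give a condition under which no DI key can be obtained.

All systems are finite dimensional, and all protocols have finitely many rounds and outcomes. Allowing the adversary larger systems can only lower DI rates. We write $H$ for the von Neumann entropy and $h$ for the binary entropy, both in bits. The parties are numbered $1,\dots,N$. A \emph{cut} is a nonempty proper subset $C$ of the parties. For a set $S$ of parties, $\Gamma_S$ transposes all their systems in fixed local bases. For two parties, $\Gamma$ transposes the second one.

The rate $K_{DD}(\rho)$ is the conference key rate achievable from copies of $\rho$ by local operations and public communication (LOPC). The adversary Eve holds a purification and the public transcript. We write $K^C_{DD}(\rho)$ for the same rate when $C$ and its complement are treated as two parties. Clearly $K_{DD}\leq K_{DD}^C$, and $K_{DD}^C$ vanishes on states that are separable across $C$.

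A device $(\rho,\mathcal M)$ is a state together with a finite family of local measurements for each party. We write $(\sigma,\mathcal N)=(\rho,\mathcal M)$ if two devices have the same input-output statistics. Let $K_{DI}(\rho,\mathcal M)$ be the DI rate of Ref.~\cite[Definition~1]{HWD22}, and let $K_{DI}(\rho)=\sup_{\mathcal M}K_{DI}(\rho,\mathcal M)$. That definition restricts Eve to independent and identical attacks that reproduce the full statistics, so it bounds the rates against stronger adversaries from above. The only property that we need is \cite{CFH21,HWD22}
\begin{equation}\label{eq:reduced}
K_{DI}(\rho,\mathcal M)\leq K_{DD}(\sigma)\quad\text{whenever}\quad(\sigma,\mathcal N)=(\rho,\mathcal M).
\end{equation}

We describe preprocessing in a way that also applies to operators that are not positive.

\begin{definition}
Let $Y$ be an $N$-partite Hermitian operator of unit trace. The set $\cone(Y)$ consists of all finite sums
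\begin{equation}
\sum_jL_jY^{\otimes n}L_j^\dagger,\qquad n\geq0,\qquad L_j=L_{j,1}\otimes\dots\otimes L_{j,N},
\end{equation}
where $L_{j,v}$ is a linear map from the $n$ systems of party $v$ to an arbitrary output space of that party.
\end{definition}

For a state $\rho$, the set $\cone(\rho)$ contains every state that LOCC can produce from copies of $\rho$ with nonzero probability.

\begin{observation}\label{obs:cone}
(a) The set $\cone(Y)$ contains all fully separable positive operators. It is closed under sums, tensor products and conjugation by product operators. (b) For every set $S$ of parties, $\cone(Y)^{\Gamma_S}=\cone(Y^{\Gamma_S})$.
\end{observation}
\begin{proof}
The separable operators arise for $n=0$. Tracing out a copy of $Y$ is a sum of product conjugations and $\Tr Y=1$, so any element can be rewritten with a larger $n$. This gives closure under sums. The other two closure properties are immediate. For (b), note that $(LZL^\dagger)^{\Gamma_S}=L'Z^{\Gamma_S}L'^\dagger$, where $L'$ is the product operator $L$ with its factors in $S$ complex conjugated.
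\end{proof}

For a joint state of two bits $K,K'$ and Eve's system $E$, the \emph{key error} is the smallest value of $\frac12\|\cdot\|_1$ between that state and a state of the form $\frac12(\proj{00}+\proj{11})\otimes\xi_E$.

\begin{lemma}\label{lem:zero}
Let $\omega$ be a bipartite state with $K_{DD}(\omega)=0$.
\begin{enumerate}
\item[(a)] Every state $\sigma\in\cone(\omega)$ has $K_{DD}(\sigma)=0$.
\item[(b)] Suppose that an LOPC protocol on $\omega^{\otimes n}$ publicly accepts with positive probability and then outputs two bits. Conditioned on acceptance, their key error exceeds $1/20$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Up to a positive factor, $\sigma=\sum_j(A_j\otimes B_j)\omega^{\otimes n}(A_j\otimes B_j)^\dagger$ with contractions $A_j,B_j$. On each block of $n$ copies, the first party announces a uniformly random $j$. The parties apply the filters $A_j$ and $B_j$ and announce whether they succeeded. With some probability $q>0$ both succeed. Their state, averaged over $j$, is then $\sigma$, and Eve holds an extension of it. An extension is obtained from a purification by a channel on Eve's side, so any protocol that is secure for copies of $\sigma$ is secure on the successful blocks. Hence $K_{DD}(\omega)\geq(q/n)K_{DD}(\sigma)$.

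(b) Suppose that the key error is at most $\epsilon=1/20$. Then $H(K|K')\leq h(\epsilon)<0.29$. By Fact~\ref{fact:afw} of the Appendix, $H(K|E)\geq1-2\epsilon-g(\epsilon)>0.6$. Repeating the protocol independently and applying Fact~\ref{fact:dw} to the accepted runs gives $K_{DD}(\omega)>0$, a contradiction.
\end{proof}

We also want to exclude protocols that produce a single bit, or that let the devices react to public messages. The next definition covers them.

\begin{definition}\label{def:protocol}
A \emph{DI protocol} prescribes classical actions only. In any order, the parties give inputs to their devices, read the outputs, process data with private randomness, and broadcast messages. At the end they publicly accept or abort, and each party $v$ holds a bit $K_v$.

An \emph{implementation} specifies the initial state of the devices and the local instruments that they apply. The devices may have quantum memory. Eve holds the transcript and a purification of the initial state. An implementation is \emph{based on $\rho$} if its initial state lies in $\cone(\rho)$.

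The protocol is \emph{$\delta$-sound for the pair $u,v$} if, in every implementation, the acceptance probability times the key error of $K_u,K_v$ conditioned on acceptance is at most $\delta$.
\end{definition}

A conference key protocol with the usual trace-distance soundness parameter $\delta$ is $\delta$-sound for every pair, as one sees by keeping one bit of its key.

\begin{definition}
A cut $C$ is \emph{blind} for the state $\rho$ if there is a set $S$ of parties such that $\rho^{\Gamma_S}\geq0$ and $K_{DD}^C(\rho^{\Gamma_S})=0$.
\end{definition}

The transposed set $S$ need not be the cut $C$. This freedom, which is absent for two parties, is used in Sections~\ref{sec:qubits} and \ref{sec:gme}. The following proposition is the attack of Ref.~\cite{CFH21} in the form that we need. Partial transposition was used earlier, in a similar way, to bound key repeaters \cite{BCHW15}.

\begin{proposition}\label{prop:attack}
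Let $C$ be a blind cut for $\rho$.
\begin{enumerate}
\item[(a)] Every state $\tau\in\cone(\rho)$ has $K_{DI}(\tau)=0$.
\item[(b)] If a DI protocol is $\delta$-sound for some $u\in C$ and $v\notin C$, then every implementation based on $\rho$ accepts with probability at most $20\delta$.
\end{enumerate}
The attack that proves this leaves the operations of the devices outside $S$ unchanged.
\end{proposition}
\begin{proof}
Let $\tau\in\cone(\rho)$ be a state. By Observation~\ref{obs:cone}(b), $\tau^{\Gamma_S}$ is a state in $\cone(\rho^{\Gamma_S})$. A product operator is in particular a product across $C$, so Lemma~\ref{lem:zero}(a) gives $K_{DD}^C(\tau^{\Gamma_S})=0$. For any local operators $M_v$,
\begin{equation}\label{eq:same}
\Tr\Big[\tau\bigotimes_vM_v\Big]=\Tr\Big[\tau^{\Gamma_S}\Big(\bigotimes_{v\in S}M_v^T\otimes\bigotimes_{v\notin S}M_v\Big)\Big].
\end{equation}
The transpose of a measurement is a measurement, so (a) follows from Eq.~\eqref{eq:reduced}.

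For (b), take an implementation with initial state $\tau$. Fix all classical data of a run: the random choices, inputs, outputs and messages. The probability of these data is the left-hand side of Eq.~\eqref{eq:same} times a factor set by the protocol. Here $M_v\geq0$ is the effect of the corresponding sequence of instrument outcomes of device $v$.

Now replace $\tau$ by $\tau^{\Gamma_S}$ and complex conjugate all Kraus operators of the devices in $S$. This replaces $M_v$ by $M_v^T$ for $v\in S$. The classical data therefore keep their distribution, and the acceptance probability $p_{\rm acc}$ is unchanged. The new run is an LOPC protocol across $C$ on $\tau^{\Gamma_S}$. If $p_{\rm acc}>0$, its key error exceeds $1/20$ by Lemma~\ref{lem:zero}(b). Soundness gives $p_{\rm acc}/20\leq\delta$.
\end{proof}

\section{Nearly private states as partial transposes}\label{sec:construction}

In this section we show that any NPT state suffices to prepare the partial transpose of a nearly perfect conference key. We first recall private states and prove three short lemmas.

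Let each party hold a key qubit and a possibly trivial shield system. Write $\ket{\bar0}=\ket{0\dots0}$ and $\ket{\bar1}=\ket{1\dots1}$ for states of the key qubits. A \emph{private bit} \cite{HHHO05,AH09} is a state
\begin{equation}
\gamma=\frac12\sum_{k,l=0}^1\kb{\bar k}{\bar l}\otimes U_k\,\xi\,U_l^\dagger,
\end{equation}
where $\xi$ is a state of the shields and $U_0,U_1$ are unitaries on them. Every nonzero normal operator $X$ on the shields defines a private bit (cf.\ Ref.~\cite{HPHH08}):
\begin{equation}\label{eq:pbit}
\gamma_X=\frac{(\proj{\bar0}+\proj{\bar1})\otimes|X|+\kb{\bar0}{\bar1}\otimes X+\kb{\bar1}{\bar0}\otimes X^\dagger}{2\Tr|X|}.
\end{equation}
Indeed, take $\xi=|X|/\Tr|X|$ and $U_1=\one$, and let $U_0$ be a unitary that commutes with $|X|$ and satisfies $X=U_0|X|$.

\begin{lemma}\label{lem:dd}
Let $\gamma$ be a private bit, let $\nu$ be any state, and let $0\leq p\leq1/2$. Then $\rho=(1-p)\gamma+p\nu$ satisfies $K_{DD}(\rho)\geq1-p-2h(p)$.
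\end{lemma}
\begin{proof}
Measure the key qubits, with results $K_v$, and let $\Delta$ dephase the first key qubit. We have $H(\Delta\gamma)=H(\gamma)+1$ and $H(\Delta\nu)\geq H(\nu)$. The entropy of a mixture lies between the average entropy and that average plus $h(p)$. Fact~\ref{fact:coh} therefore gives
\begin{equation}
H(K_1|E)=H(\Delta\rho)-H(\rho)\geq1-p-h(p).
\end{equation}
Also $\Pr[K_1\neq K_v]\leq p$, so $H(K_1|K_v)\leq h(p)$. Fact~\ref{fact:dw} completes the proof.
\end{proof}

The next two lemmas are standard (cf.\ Refs.~\cite{DC00} and \cite{HH99}). We prove them in the form in which we use them.

\begin{lemma}\label{lem:T}
For every real $\varphi$, the $N$-qubit operator $T(\varphi)=\one+e^{i\varphi}\kb{\bar0}{\bar1}+e^{-i\varphi}\kb{\bar1}{\bar0}$ is fully separable.
\end{lemma}
\begin{proof}
Choose $\theta_1,\dots,\theta_{N-1}$ independently and uniformly from $\{0,2\pi/3,4\pi/3\}$, and set $\theta_N=-\varphi-\sum_{v<N}\theta_v$. Let $\ket\theta=\bigotimes_v(\ket0+e^{i\theta_v}\ket1)$. For bit strings $s,t$ with difference $z=s-t\in\{0,\pm1\}^N$,
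\begin{equation}
\langle s|\theta\rangle\langle\theta|t\rangle=e^{-i\varphi z_N}\prod_{v<N}e^{i\theta_v(z_v-z_N)}.
\end{equation}
The average vanishes unless all $z_v$ are equal. Hence the average of $\proj\theta$ is $T(\varphi)$.
\end{proof}

Let $\Phi$ be the projector onto $\ket\Phi=d^{-1/2}\sum_k\ket{kk}\in\mathbb C^d\otimes\mathbb C^d$, where $d\geq2$. For a \emph{complex} number $f$, define the isotropic operator
\begin{equation}
w_f=f\,\Phi+(1-f)\,\frac{\one-\Phi}{d^2-1}.
\end{equation}
It has unit trace, is affine in $f$, and is symmetric under exchange of the two systems. It is a separable state for $0\leq f\leq1/d$ (Fact~\ref{fact:iso}).

\begin{lemma}\label{lem:iso}
For every NPT state $\omega$ there are $d\geq2$ and $0<\eta\leq1/d$ such that both $w_\eta$ and $w_{-\eta}$ belong to $\cone(\omega^\Gamma)$.
\end{lemma}
\begin{proof}
Choose a vector $\ket\psi$ with $\bra\psi\omega^\Gamma\ket\psi<0$. By the Schmidt decomposition, $\ket\psi=(A\otimes B)^\dagger\ket\Phi$ for some $d\geq2$ and some maps $A,B$ into $\mathbb C^d$. The operator $Y=(A\otimes B)\omega^\Gamma(A\otimes B)^\dagger$ has $\Tr\Phi Y<0$. Its partial transpose is positive and nonzero, so $\Tr Y>0$. By Fact~\ref{fact:iso}, $w_f\in\cone(\omega^\Gamma)$ for $f=\Tr\Phi Y/\Tr Y<0$. Put $\eta=\min\{|f|,1/d\}$. Then $w_{-\eta}$ is a convex combination of $w_f$ and the separable state $w_0$, and $w_\eta$ is separable.
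\end{proof}

The construction rests on the normal operator $x=w_{i\eta^2}$, which has two expansions:
\begin{align}
x&=i\eta^2\,\Phi+(1-i\eta^2)\,w_0,\label{eq:E1}\\
x&=\frac{1+i\eta}2\,w_\eta+\frac{1-i\eta}2\,w_{-\eta}.\label{eq:E2}
\end{align}
Replace each coefficient by its modulus. Since $\Phi$ and $w_0$ have orthogonal supports, Eq.~\eqref{eq:E1} becomes
\begin{equation}\label{eq:a}
|x|=a\,w_{\eta^2/a},\qquad a=\eta^2+\sqrt{1+\eta^4}.
\end{equation}
Equation~\eqref{eq:E2} becomes
\begin{equation}\label{eq:b}
b\,w_0,\qquad b=\sqrt{1+\eta^2}.
\end{equation}
Both operators are separable, because $0<\eta^2/a\leq1/d$. The essential point is that
\begin{equation}\label{eq:ab}
a>1+\eta^2=b^2>b.
\end{equation}
Thus the trace norm $a$ of $x$ exceeds the total weight $b$ of the expansion \eqref{eq:E2}. No expansion of $x$ into states could have this property. It is possible here because $w_{-\eta}$ is not positive. Tensor powers make the ratio of $a$ to $b$ as large as we like.

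\begin{theorem}\label{thm:construction}
Let $\omega$ be a bipartite NPT state, let $N\geq2$, let $\mathcal G$ be a nonempty set of pairs of parties, and let $\varepsilon>0$. There are an $N$-partite private bit $\gamma$, a fully separable state $\nu$, and $0<p<\varepsilon$ such that $\rho=(1-p)\gamma+p\nu$ has the following properties.
\begin{enumerate}
\item[(a)] If a cut $S$ separates at least one pair of $\mathcal G$, then $\rho^{\Gamma_S}$, regarded as a bipartite operator with second party $S$, is a state in $\cone(\omega)$.
\item[(b)] If $\mathcal G=\{\{1,2\}\}$, then $\rho^{\Gamma_{\{2\}}}$ is a mixture of states $\sigma_{12}\otimes\sigma_3\otimes\dots\otimes\sigma_N$.
\item[(c)] The reduced state of each party is maximally mixed, and $\nu$ is diagonal in the key qubits.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $d$ and $\eta$ from Lemma~\ref{lem:iso}. Give each pair $e\in\mathcal G$ a shield consisting of $n$ copies of $\mathbb C^d\otimes\mathbb C^d$, each copy split between the two members of $e$. For $F\subseteq\mathcal G$ define
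\begin{equation}
X=\bigotimes_{e\in\mathcal G}x^{\otimes n},\qquad
P_F=\bigotimes_{e\in F}(b\,w_0)^{\otimes n}\otimes\bigotimes_{e\in\mathcal G\setminus F}|x|^{\otimes n}.
\end{equation}
Each $P_F$ is fully separable, and $P_\emptyset=|X|$. Let $\rho$ be the normalization of
\begin{equation}\label{eq:rho}
R=(\proj{\bar0}+\proj{\bar1})\otimes|X|+\kb{\bar0}{\bar1}\otimes X+\kb{\bar1}{\bar0}\otimes X^\dagger+\one\otimes\sum_{F\neq\emptyset}P_F.
\end{equation}
The first three terms add up to $2a^{n|\mathcal G|}\gamma_X$. The last term is a multiple of a fully separable state $\nu$. With $r=(b/a)^n$ we have $\Tr P_F=a^{n|\mathcal G|}r^{|F|}$. Therefore $\rho=(1-p)\gamma_X+p\nu$, where
\begin{equation}\label{eq:p}
\frac p{1-p}=2^{N-1}\big[(1+r)^{|\mathcal G|}-1\big].
\end{equation}
By Eq.~\eqref{eq:ab}, $r<(1+\eta^2)^{-n/2}$, so $p<\varepsilon$ for large $n$.

(a) Let $F\neq\emptyset$ be the set of pairs in $\mathcal G$ that $S$ separates. Expand each factor $x$ of $X$ by Eq.~\eqref{eq:E2} if it belongs to a pair in $F$, and by Eq.~\eqref{eq:E1} otherwise. By Eqs.~\eqref{eq:a} and \eqref{eq:b}, this gives a finite expansion with
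\begin{equation}
X=\sum_jc_jY_j,\qquad\sum_j|c_j|\,Y_j=P_F.
\end{equation}
Each $Y_j$ is a Hermitian tensor product. Its factors that cross the cut are $w_\eta$ or $w_{-\eta}$. Each remaining factor is one of the states $\Phi$ and $w_0$ and lies on one side of the cut. By Lemma~\ref{lem:iso} and Observation~\ref{obs:cone}(a), $Y_j\in\cone(\omega^\Gamma)$ as a bipartite operator. Next,
\begin{equation}
\sum_j|c_j|\,T(\arg c_j)\otimes Y_j=\one\otimes P_F+\kb{\bar0}{\bar1}\otimes X+\kb{\bar1}{\bar0}\otimes X^\dagger.
\end{equation}
Comparison with Eq.~\eqref{eq:rho} yields
\begin{equation}\label{eq:decomp}
R=\sum_j|c_j|\,T(\arg c_j)\otimes Y_j+(\proj{\bar0}+\proj{\bar1})\otimes P_\emptyset+\one\otimes\sum_{F'\neq\emptyset,F}P_{F'}.
\end{equation}
The last two terms are fully separable, and so is each $T(\arg c_j)$ by Lemma~\ref{lem:T}. Hence $R\in\cone(\omega^\Gamma)$. Observation~\ref{obs:cone}(b) gives $R^{\Gamma_S}\in\cone(\omega)$. In particular, $R^{\Gamma_S}\geq0$.

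(b) Apply $\Gamma_{\{2\}}$ to Eq.~\eqref{eq:decomp} for $S=\{2\}$. The fully separable operators stay fully separable. Each $Y_j^\Gamma$ lies in $\cone(\omega)$, so it is a positive operator on systems of parties 1 and 2.

(c) The terms of Eq.~\eqref{eq:rho} that contain $X$ and $X^\dagger$ vanish when a key qubit is traced out. The remaining terms have maximally mixed single-party marginals, because the $w_f$ do. The claim about $\nu$ is visible in Eq.~\eqref{eq:rho}.
\end{proof}

For two parties the state is simply
\begin{equation}
\rho=(1-p)\,\gamma_{x^{\otimes n}}+p\,\frac\one4\otimes w_0^{\otimes n},\qquad p<2(1+\eta^2)^{-n/2},
\end{equation}
with local dimension $2d^n$.

\section{Complete gap between DI-CKA and DD-CKA}\label{sec:gap}

We now apply Theorem~\ref{thm:construction} to a state without key. The following result is used in this section only.

\begin{fact}[Faisal \cite{Faisal}; see also Ref.~\cite{BHPTW}]\label{fact:npt}
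There is a finite-dimensional bipartite NPT state $\omega$, namely a Werner state, whose distillable key under two-way protocols is zero: $K_{DD}(\omega)=0$.
\end{fact}

Reference~\cite{BHPTW} also credits Brand\~ao, Tabia and Hsieh with independent observations of the zero-key property.

\begin{theorem}\label{thm:gap}
For every $N\geq2$ and $\varepsilon>0$ there is, in suitable finite local dimensions, a nonempty open set of $N$-partite states $\rho$ with the following properties.
\begin{enumerate}
\item[(a)] The state $\rho$ is within trace distance $\varepsilon$ of a private bit, and $K_{DD}(\rho)\geq1-\varepsilon$.
\item[(b)] For every cut $C$, we have $\rho^{\Gamma_C}\geq0$ and $K_{DD}^C(\rho^{\Gamma_C})=0$.
\item[(c)] Every state $\tau\in\cone(\rho)$ has $K_{DI}(\tau)=0$. A DI protocol that is $\delta$-sound for some pair of parties accepts with probability at most $20\delta$ in every implementation based on $\rho$.
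\end{enumerate}
Property (c) also holds after the parties are merged into any two or more groups.
\end{theorem}
\begin{proof}
Choose $0<\varepsilon'\leq1/2$ with $\varepsilon'+2h(\varepsilon')\leq\varepsilon$. Apply Theorem~\ref{thm:construction} to the state $\omega$ of Fact~\ref{fact:npt}, with the path $\mathcal G=\{\{1,2\},\dots,\{N-1,N\}\}$ and accuracy $\varepsilon'/2$. Call the result $\rho_0$, and consider the states
\begin{equation}
\rho=(1-\varepsilon'/2)\,\rho_0+(\varepsilon'/2)\,\nu',
\end{equation}
where $\nu'$ ranges over the interior of the set of fully separable states. This interior is nonempty, because product states span all Hermitian operators. So these states form an open set.

Each of them is a mixture in which a private bit has weight at least $1-\varepsilon'$. Lemma~\ref{lem:dd} gives (a). Every cut $C$ separates some pair of the path, so $\rho_0^{\Gamma_C}\in\cone(\omega)$. Adding a separable operator preserves this, so $\rho^{\Gamma_C}\in\cone(\omega)$. Lemma~\ref{lem:zero}(a) gives (b). Thus every cut is blind, and Proposition~\ref{prop:attack} gives (c). A cut between groups is also a cut between the original parties, so the same argument applies after merging.
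\end{proof}

The state $\rho^{\otimes m}$ has key rate at least $m(1-\varepsilon)$ and lies in $\cone(\rho)$. So the key that cannot be certified can be arbitrarily long. For two parties $\varepsilon$ cannot be set to zero, because exact private bits are distillable \cite{HA06}, and distilled Bell pairs give DI key \cite{Pironio09}.

\begin{remark}
For two parties, property (b) holds with either party as $C$. The attack changes the operations of that party's device only. Hence the one-sided DI key vanishes too, whichever device is trusted. The substituted device has the honest dimension and differs from the honest device only by complex conjugation.
\end{remark}

\begin{remark}\label{rem:class}
Theorem~\ref{thm:gap} shows that the set of PPT states without key is not closed under partial transposition. References~\cite{OpenAI,BTH} prove zero key for states $(\mathcal L\otimes\mathcal L')(\chi)$, where $\chi\geq0$ and the maps $\mathcal L,\mathcal L'$ are completely positive and remain so when composed with transposition. That family is closed under $\Gamma$. Our states $\rho^\Gamma$ are therefore PPT states without key that lie outside it.
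\end{remark}

We turn to the dynamic setting, studied for two parties in Refs.~\cite{CFH21,KHD22}. An implementation is \emph{based on a channel} $\Lambda$ if the two devices start in a product state and the first device may send systems through $\Lambda$ at any step of the protocol. Soundness is now required for all devices and all channels, with Eve holding the environment of the channel.

\begin{corollary}\label{cor:channel}
For every $\varepsilon>0$ there is a finite-dimensional channel $\Lambda$ with unassisted private capacity at least $1-\varepsilon$, such that every $\delta$-sound DI protocol accepts with probability at most $20\delta$ in every implementation based on $\Lambda$.
\end{corollary}
\begin{proof}
Let $\rho_0$ be the bipartite state from the proof of Theorem~\ref{thm:gap}, with local dimension $D$. By Theorem~\ref{thm:construction}(c), $\rho_0$ and $\rho_0^\Gamma$ are the Choi states of channels $\Lambda$ and $\Lambda'$. Measuring the first key qubit of $\rho_0$ amounts to sending an input state labeled by $K_1$ through $\Lambda$. The private capacity is therefore at least \cite{Devetak05}
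\begin{equation}
I(K_1:K_2)-I(K_1:E)=H(K_1|E)-H(K_1|K_2)\geq1-\varepsilon,
\end{equation}
where we used the proof of Lemma~\ref{lem:dd}.

A use of a channel can be simulated with one copy of its Choi state. The sender projects the input and her half of that state onto the maximally entangled vector, and announces whether she succeeded. Success has probability $D^{-2}$ for every input. On success, the receiver and the holder of the purification obtain exactly the output and the environment of the channel.

We may assume that an implementation uses the channel exactly $m$ times. The simulation turns it into an LOPC protocol on $m$ Choi states, which aborts if a projection fails. The acceptance probability is multiplied by $D^{-2m}$, and the state conditioned on acceptance is unchanged. Now replace $\Lambda$ by $\Lambda'$ and conjugate the receiver's device. By Eq.~\eqref{eq:same}, applied to the two simulations, the acceptance probability stays the same. If it is positive, Lemma~\ref{lem:zero}(b) for $\rho_0^\Gamma$ shows that the key error exceeds $1/20$. Soundness gives the claim.
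\end{proof}

\section{The gap on $N$ qubits}\label{sec:qubits}

In this section each party holds one qubit. We first note that a gap for a single copy, which is the sense considered in Ref.~\cite{HWD22}, follows from known local models.

\begin{remark}
The two-qubit Werner state of visibility $1/2$ is entangled and has a local-hidden-state model for all measurements on its first qubit \cite{ZC24,Renner24}. Encode its second qubit by $\ket k\mapsto\ket k^{\otimes(N-1)}$. Every behavior of the resulting $N$-qubit state can be reproduced by a state that is separable across $\{1\}$, so $K_{DI}=0$. Measurements in the basis $\ket\pm$ restore the Werner state between party 1 and any chosen party. That state is distillable \cite{HHH97}, so $K_{DD}>0$. The same distillation, however, yields a state with DI key.
\end{remark}

We now give states for which no preprocessing helps. On qubits 1 and 2 define
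\begin{equation}
\Pi=\proj{00}+\proj{11},\qquad V=\proj{00}-\proj{11}+\kb{01}{10}+\kb{10}{01}.
\end{equation}
The operator $V$ is a Hermitian unitary that commutes with $\Pi$. It is the Hadamard-type shield operator of Ref.~\cite{HPHH08}. In this section $\ket{\bar0}$, $\ket{\bar1}$ and $T(\varphi)$ refer to the qubits $3,\dots,N$, and $\Phi_{uv}$ is the Bell state of qubits $u$ and $v$. For $N\geq5$ let
\begin{align}
G&=\sqrt2\,\Pi\otimes\one+(\one-\Pi)\otimes(\proj{\bar0}+\proj{\bar1})+V\otimes(\kb{\bar0}{\bar1}+\kb{\bar1}{\bar0}),\\
B&=\Phi_{13}\otimes\proj0_2\otimes\proj0_4\otimes\proj{1\dots1}_{5\dots N},\\
B'&=\Phi_{24}\otimes\proj0_1\otimes\proj1_3\otimes\proj{0\dots0}_{5\dots N}.
\end{align}
The operator $G$ is positive, because $J:=\sqrt2\,\Pi+(\one-\Pi)\geq\one\geq\pm V$.

\begin{theorem}\label{thm:qubits}
For $N\geq5$, let $\rho$ be the $N$-qubit state proportional to $Q=G+B+B'$. Then $K_{DD}(\rho)>0$, and the cut $\{N\}$ is blind. In particular, $K_{DI}(\tau)=0$ for every state $\tau\in\cone(\rho)$.
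\end{theorem}
\begin{proof}
\emph{The cut $\{N\}$ is blind.} Take $S=\{1,3\}$. The operators $B$ and $B'$ are invariant under $\Gamma_S$, and both are products across $\{N\}$. The operator $V^{\Gamma_{\{1\}}}$ is supported on the span of $\ket{00}$ and $\ket{11}$, where it equals $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Thus $V^{\Gamma_{\{1\}}}=\sqrt2(\psi_+-\psi_-)$ for rank-one projectors with $\psi_++\psi_-=\Pi$. It follows that
\begin{equation}
G^{\Gamma_{\{1\}}}=\sqrt2\,\psi_+\otimes T(0)+\sqrt2\,\psi_-\otimes T(\pi)+(\one-\Pi)\otimes(\proj{\bar0}+\proj{\bar1}).
\end{equation}
By Lemma~\ref{lem:T}, this operator is separable with respect to $12|3|\dots|N$. It remains so when qubit 3 is transposed. Hence $\rho^{\Gamma_S}$ is a state that is separable across $\{N\}$, and Proposition~\ref{prop:attack} applies.

\emph{Parties $3,\dots,N$ obtain a common key.} We use repetition-code advantage distillation \cite{Maurer93}; see Ref.~\cite{TLR20} for a related analysis against a quantum adversary. For bit strings $s,t$ on the qubits $3,\dots,N$, let $Q_{st}=\bra sQ\ket t$. This is an operator on qubits 1 and 2. Both $B$ and $B'$ are supported on nonconstant strings, and they differ in qubit 5. Hence
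\begin{equation}
Q_{\bar0\bar0}=Q_{\bar1\bar1}=J,\qquad Q_{\bar0\bar1}=V,\qquad
\Tr Q_{ss}\leq2\sqrt2+\tfrac12\quad\text{for nonconstant }s,
\end{equation}
and $Q_{st}=0$ if exactly one of $s,t$ is constant.

On $n$ copies, each of the parties $3,\dots,N$ applies the filter $\kb0{0^n}+\kb1{1^n}$. With positive probability they all succeed, and the state becomes
\begin{equation}
\rho_n=\frac1{Z_n}\sum_{s,t}Q_{st}^{\otimes n}\otimes\kb st,\qquad Z_n=\sum_s(\Tr Q_{ss})^n=\Theta\big((2+2\sqrt2)^n\big).
\end{equation}
They measure their qubits and obtain bits $K_3,\dots,K_N$. Parties 1 and 2 keep their systems.

Let $\Delta$ dephase qubit 3. By Fact~\ref{fact:coh}, $H(K_3|E)$ is the relative entropy between $\rho_n$ and $\Delta\rho_n$. Both states are direct sums of a part on the constant strings and a part on the nonconstant strings, with equal traces. The second part therefore contributes a nonnegative amount. In a joint eigenbasis of $J^{\otimes n}$ and $V^{\otimes n}$, the first part of $\rho_n$ splits into blocks
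\begin{equation}
\frac1{Z_n}\begin{pmatrix}\lambda&\pm1\\\pm1&\lambda\end{pmatrix},
\end{equation}
one for each eigenvalue $\lambda\geq1$ of $J^{\otimes n}$. Pinsker's inequality gives $1-h(\frac{1+y}2)\geq y^2/2$ for $|y|\leq1$. Consequently,
\begin{equation}\label{eq:eve}
H(K_3|E)\geq\sum_\lambda\frac{2\lambda}{Z_n}\Big[1-h\Big(\frac{1+1/\lambda}2\Big)\Big]\geq\frac{(\Tr J^{-1})^n}{Z_n}=\frac{(2+\sqrt2)^n}{Z_n}.
\end{equation}

The probability that the bits are not all equal is at most $e_n=2^{N-2}(2\sqrt2+\frac12)^n/Z_n$. This number tends to zero, and $\log(1/e_n)=O(n)$. So, for large $n$ and all $v\geq4$,
\begin{equation}\label{eq:bob}
H(K_3|K_v)\leq h(e_n)=O(n)\,\frac{(2\sqrt2+\frac12)^n}{Z_n}.
\end{equation}
Since $\sqrt2<3/2$, we have $2\sqrt2+\frac12<2+\sqrt2$. For a large fixed $n$, the bound \eqref{eq:eve} therefore exceeds the bound \eqref{eq:bob}. By Fact~\ref{fact:dw}, parties $3,\dots,N$ obtain a common key at a positive rate.

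\emph{Parties 1 and 2 join.} On further copies, postselect qubits 2 and 4 on $\ket0$ and qubits $5,\dots,N$ on $\ket1$. This removes $B'$ and the last two terms of $G$. Qubits 1 and 3 are left in a state proportional to
\begin{equation}
\sqrt2\,\proj0\otimes\one+\Phi_{13}.
\end{equation}
On the span of $\ket{01}$ and $\ket{10}$, its partial transpose is $\left(\begin{smallmatrix}\sqrt2&1/2\\1/2&0\end{smallmatrix}\right)$, which has negative determinant. This two-qubit state is entangled and hence distillable \cite{HHH97}. So parties 1 and 3 obtain a key at a positive rate.

Postselecting qubit 1 on $\ket0$, qubit 3 on $\ket1$, and qubits $5,\dots,N$ on $\ket0$ leaves qubits 2 and 4 in the same state. Finally, parties 3 and 4 send the common key to parties 1 and 2 by one-time pad. Running the three procedures on disjoint sets of copies gives $K_{DD}(\rho)>0$.
\end{proof}

For $N=5$, merging qubit 1 with qubit 3 and qubit 2 with qubit 4 respects both $S$ and the blind cut. It gives a tripartite example in dimensions $4\times4\times2$. Merging only the first pair gives a four-party example in dimensions $4\times2\times2\times2$. There is no example on two qubits, because every entangled two-qubit state is distillable.

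\section{Conference key versus genuine nonlocality and entanglement}\label{sec:gme}

A state is \emph{genuinely entangled} if it is not a mixture of states each of which is a product across some cut. Following Ref.~\cite{HWD22}, a behavior is \emph{locally quantum} if it is a mixture of behaviors each of which is a product of two quantum behaviors across some cut. Such a behavior is not genuinely nonlocal, and it cannot witness genuine entanglement.

The locally quantum behaviors are not closed under tensor products \cite{HWD22}, and a DI conference key can be obtained without genuine entanglement in each copy \cite{WBC25}. A single-copy model therefore says little about what many copies can certify. The following theorem covers all numbers of copies.

\begin{theorem}\label{thm:gme}
For every $N\geq3$ and $\varepsilon>0$ there is a genuinely entangled $N$-partite state $\rho$, within trace distance $\varepsilon$ of a private bit and with $K_{DD}(\rho)\geq1-\varepsilon$, such that the following holds. For every state $\tau\in\cone(\rho)$ we have $K_{DI}(\tau)=0$, and every behavior obtained by local measurements on $\tau$ has the form
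\begin{equation}\label{eq:behavior}
P(\mathbf a|\mathbf x)=\sum_\mu q_\mu\,P_\mu(a_1,a_2|x_1,x_2)\prod_{v=3}^NP_{\mu,v}(a_v|x_v),
\end{equation}
where $q$ is a probability distribution and all factors are quantum behaviors. In particular, every such behavior is locally quantum.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:construction} with $\omega$ a Bell state and $\mathcal G=\{\{1,2\}\}$. Choose $p<1/2$ so small that $p+2h(p)\leq\varepsilon$. Lemma~\ref{lem:dd} gives the bound on $K_{DD}$.

By Theorem~\ref{thm:construction}(b), $\rho^{\Gamma_{\{2\}}}$ is separable with respect to $12|3|\dots|N$. So the cut $\{3\}$ is blind, and $K_{DI}(\tau)=0$. This kind of separability is preserved by tensor powers, sums and product conjugations. By Observation~\ref{obs:cone}(b), it also holds for $\tau^{\Gamma_{\{2\}}}$. Equation~\eqref{eq:same} now gives Eq.~\eqref{eq:behavior}.

It remains to prove genuine entanglement. For a state $\sigma$, let $P_{\neq}(\sigma)$ be the probability that the measured key qubits are not all equal. Let $\sigma$ be the projector onto a vector $\ket\alpha\otimes\ket\beta$ that is a product across some cut. Let $\alpha_k$ and $\beta_k$ be the norms of the components of $\ket\alpha$ and $\ket\beta$ in which all key qubits equal $k$. Then
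\begin{equation}
\big\|\bra{\bar0}\sigma\ket{\bar1}\big\|_1=\alpha_0\beta_0\alpha_1\beta_1\leq\tfrac12(\alpha_0^2\beta_1^2+\alpha_1^2\beta_0^2)\leq\tfrac12P_{\neq}(\sigma).
\end{equation}
By convexity, the outer inequality holds for every state that is not genuinely entangled. For $\rho$, Theorem~\ref{thm:construction}(c) shows that the left-hand side is $(1-p)/2$, while the right-hand side is at most $p/2$. Since $p<1/2$, the state $\rho$ is genuinely entangled.
\end{proof}

These states are entangled among all $N$ parties. Yet no Bell experiment on any number of their copies can show that one of the parties $3,\dots,N$ is entangled at all.

\section{Conclusion}\label{sec:conclusion}

The states that give a DI key, with any number of copies and any LOCC preprocessing, form a strict subset of the states that give a device-dependent key. The difference contains nearly perfect private bits for every $N\geq2$, and states of $N$ qubits for every $N\geq5$. Theorem~\ref{thm:gap} and Corollary~\ref{cor:channel}, which include the case of two parties, use the existence of NPT states without key. The other results use standard tools only.

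Several questions remain. We do not know whether the complete gap occurs on three or four qubits. Our bipartite examples have large local dimension, and the smallest possible dimension is unknown. The transposition attack fails for $\rho\otimes\rho^\Gamma$, since this state and its partial transpose both have key. It is therefore a candidate for superactivation of DI key. Finally, one may ask whether every state that has a key but never a DI key must have a blind cut.

\appendix
\section{Quoted statements}

\begin{fact}[One-way key distillation \cite{DW05,EKMB17}]\label{fact:dw}
Suppose that $m\geq2$ parties hold independent copies of finite classical variables $K_1,\dots,K_m$, and that Eve holds the corresponding copies of a quantum system $E$. Then they can distill a common secret key at rate $H(K_1|E)-\max_{v\geq2}H(K_1|K_v)$, whenever this number is positive.
\end{fact}

\begin{fact}[Continuity \cite{Winter16}]\label{fact:afw}
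If $\frac12\|\rho_{AE}-\sigma_{AE}\|_1\leq\epsilon\leq1$, then
\begin{equation}
|H(A|E)_\rho-H(A|E)_\sigma|\leq2\epsilon\log_2\dim A+g(\epsilon),
\end{equation}
where $g(\epsilon)=(1+\epsilon)\log_2(1+\epsilon)-\epsilon\log_2\epsilon$.
\end{fact}

\begin{fact}[Entropy of a measured key \cite{Coles12}]\label{fact:coh}
Let $K$ be the outcome of a projective measurement $\{\Pi_k\}$ on $\rho$, let $E$ purify $\rho$, and let $\Delta\rho=\sum_k\Pi_k\rho\,\Pi_k$. Then $H(K|E)=H(\Delta\rho)-H(\rho)$, which equals the relative entropy $D(\rho\|\Delta\rho)$.
\end{fact}

\begin{fact}[Isotropic operators \cite{HH99}]\label{fact:iso}
The state $w_f$ is separable for $0\leq f\leq1/d$. If $Y$ is a Hermitian operator of unit trace on $\mathbb C^d\otimes\mathbb C^d$, then the Haar average of $(U\otimes\bar U)Y(U\otimes\bar U)^\dagger$ is $w_f$ with $f=\Tr\Phi Y$. By Carath\'eodory's theorem, this average is a finite convex combination of such operators.
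\end{fact}

\end{document}
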